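\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\title{\LARGE\bf Limits of Output Invariance in Heterogeneous Multiagent Systems Controlled by Subsidy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the subsidy rule of Morimoto, Kanazawa, and Ushio for multipopulation replicator dynamics, in which a government sees only the total share of each action, called the output. Their analysis uses an invariant set defined by the output alone. We show that this set need not be invariant, and we find how good any replacement can be. Let the payoffs lie in $[0,R]$, let the number of populations be arbitrary, and let the $n$ target shares be positive. To confine the output by such a set to a relative tolerance $\delta$, a subsidy of $\kappa R(1-\delta)^2/\delta$ per agent is necessary and $\kappa R(1+\delta)^2/\delta$ is sufficient. The constant $\kappa$ is an explicit product in the target shares. It equals $(n-1)/2$ for the uniform target and approaches $2^{n-1}-1$ for very unequal targets. For the latter, the corresponding large-subsidy constant for single trajectories starting at the target output approaches only $n(n-1)/2$. Invariant sets of outputs therefore lose an exponential factor.
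\end{abstract}

\section{Introduction}
A controller of a large multiagent system can often count the agents who take each action without knowing what any of them prefers. One observed output then corresponds to many states. A guarantee that the controller can check from its current observation must hold for all of these states. This leads to sets of outputs that the system cannot leave, whatever the hidden state is.

Morimoto, Kanazawa, and Ushio \cite{mku} model such a system by multipopulation replicator dynamics. A government with target output $y^*$ pays $dy_i^*/y_i$ to each agent who takes action $i$, where $y_i$ is the share of that action and $d$ is the average subsidy. They give a condition for global stabilization. On the way, their Lemma 1 asserts that $y_i$ increases whenever it is below
\begin{equation}\label{eq:M}
M_i=\frac{d}{d+R}\,y_i^*,
\end{equation}
where $R$ is the range of the payoffs, and their Proposition 2 deduces an invariant set of outputs. By Eq.~\eqref{eq:M}, the subsidy $R(1-\delta)/\delta$ would keep each share at or above $(1-\delta)y_i^*$, for any number of actions. This is correct for one population. For several populations, both statements can fail. Our comments refer to the arXiv text; we have not compared it with the journal version \cite{mku2}.

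Other work on incentives mainly concerns convergence. Sandholm \cite{sandholm} implements efficient states by prices, Fujishima \cite{fujishima} studies prices based on aggregate observations of heterogeneous agents, and Zino et al.\ \cite{zino} control replicator dynamics with an adaptive gain. Zusai \cite{zusai} gives a general framework for dynamics in heterogeneous populations. Closer to our question, Balcan et al.\ \cite{bbm} show that small cost fluctuations can drive improvement dynamics to much worse states, and Bauso et al.\ \cite{bauso} bound the states of switched consensus networks with bounded disturbances. We know of no earlier sharp bound on invariant sets for the subsidized dynamics.

In this paper, we show that for positive target shares $y_1^*\ge\dots\ge y_n^*$, the best possible form of Eq.~\eqref{eq:M} as $d\to\infty$ has $\kappa R$ in place of $R$, where
\begin{equation}\label{eq:kappa}
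\kappa=\prod_{l=1}^{n-1}\left(1+\frac{y_l^*}{y_l^*+\dots+y_n^*}\right)-1 .
\end{equation}
We also find the exact constant for every group of actions. One system with $2n$ populations attains all of these constants, although each of its agents has a dominant action and its interior solutions converge to the target for every $d>0$.

In the lower bound, rarely used actions carry agents between common ones, and each added action can nearly double the imbalance. A similar doubling is familiar from switched-capacitor charge pumps \cite{pump}. The upper bound uses a weighted version of the permutohedron from majorization theory \cite{moa}. The exponential growth concerns invariant sets, or motions in which agents occasionally change populations. We treat single trajectories separately, for uniform and for very unequal targets.

Section II defines output invariance and gives the counterexample. Section III solves an auxiliary transfer process. Section IV proves the main theorems and gives an example.

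\section{Replicator dynamics with subsidy}
We fix $R>0$, $n\ge2$, and a target $y^*$ with $y_1^*\ge\dots\ge y_n^*>0$. Our notation is listed below:
\begin{itemize}
\item $S=\{1,\dots,n\}$: the actions, with unit vectors $e_i$;
\item $\Delta$: the probability vectors on $S$;
\item $v^k$ and $x^k\in\Delta$: the size and the state of population $k\in\{1,\dots,m\}$, where $\sum_kv^k=1$;
\item $A^k\in[0,R]^{n\times n}$: the payoff matrix of population $k$;
\item $y=\sum_kv^kx^k$: the output, with $y(I)=\sum_{i\in I}y_i$;
\item $s_i=dy_i^*/y_i$: the subsidy for action $i$, where $d>0$; and
\item $\pi_i^k=(A^ky)_i+s_i$: the total payoff.
\end{itemize}
A \emph{system} is a choice of $m$, $v^k$, and $A^k$. On the states with $y\in{\rm int}(\Delta)$, the dynamics of \cite{mku} can be written as
\begin{equation}\label{eq:rd}
\dot x_i^k=\sum_{j\in S}x_i^kx_j^k\,(\pi_i^k-\pi_j^k).
\end{equation}
We call a compact set $Y\subset{\rm int}(\Delta)$ \emph{output-invariant} for a system if every solution with $y(0)\in Y$ has $y(t)\in Y$ for all $t\ge0$. As in \cite[Proposition 2]{mku}, states on the boundary of $\Delta^m$ are included. This makes no difference, since $x$ is a limit of the interior states $((1-\eta)x^k+\eta y)_k$, which have the same output.

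That proposition asserts that $\{y\mid y_i\ge\epsilon\text{ for all }i\}$ is output-invariant if $0<\epsilon<\min_iM_i$. Take $n=3$, the uniform target, and any such $\epsilon$. Let a population of size $1-2\epsilon$ play action 1. Let a population of size $2\epsilon$ be split equally between actions 2 and 3, which pay it $R$ and $0$. Then $s_2=s_3$, $y_3=\epsilon$, and $\dot y_3=-\epsilon R/2<0$. This contradicts both Lemma 1 and Proposition 2 of \cite{mku}. Their proof uses $\sum_jx_j^ks_j\le d$ for each $k$, which is guaranteed only on average over $k$. The example does not contradict their stabilization theorem.

A valid test for invariance involves groups of actions.

\begin{lemma}\label{lem:test}
Let $Y\subset{\rm int}(\Delta)$ be defined in $\Delta$ by inequalities $y(I)\le H(I)$ for $\emptyset\ne I\subsetneq S$. Suppose that whenever $y\in Y$ and $y(I)=H(I)$, we have $s_j-s_i\ge R$ for all $i\in I$ and $j\notin I$. Then $Y$ is output-invariant for every system. The same holds for any locally Lipschitz subsidy rule $s(y)$.
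\end{lemma}

\begin{proposition}\label{prop:all}
For every $d>0$, each compact subset of ${\rm int}(\Delta)$ lies in a set that is output-invariant for all systems. One such set contains $y^*$ and satisfies $y_i\ge dy_i^*/(d+(2^n-2)R)$ for all $i$.
\end{proposition}

Both proofs are in Appendix A-1. For interior targets, Proposition~\ref{prop:all} restores the compact invariant sets needed in \cite{mku}. Taking intersections, we also see that each system has a smallest output-invariant set containing $y^*$. We denote it by $Y_d$.

Our lower bounds use systems of a restricted form. A system is \emph{simple} if each population $k$ has a favorite action $j(k)$ that always pays $R$, its other actions pay $0$, and the populations with favorite $j$ have total size $y_j^*$. For such a system, the Lyapunov function $V=-\sum_kv^k\log x^k_{j(k)}$ of \cite{mku} satisfies
\[
\dot V=-R\sum_kv^k\bigl(1-x^k_{j(k)}\bigr)-d\sum_i\frac{(y_i-y_i^*)^2}{y_i}.
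\]
Hence, for every $d>0$, all interior solutions converge to the state in which everyone plays the favorite. Its output is $y^*$.

\section{The transfer process}
Write $c_i=y_i^*$ and $T_l=c_l+\dots+c_n$, with $T_{n+1}=0$. Starting from $\mu_{n+1}=1/2$, define for $l=n,\dots,1$
\begin{gather*}
\mu_l=\Bigl(1+\frac{c_l}{T_l}\Bigr)\mu_{l+1},\qquad \beta_l=\frac{\mu_{l+1}}{T_l},\\
\alpha_l=c_l\beta_l=\mu_l-\mu_{l+1}.
\end{gather*}
Then $\mu_n=1$ and $\kappa=\mu_1-1$. With $i\wedge j=\min\{i,j\}$, put
\[
W(I)=\sum_{i\in I}\sum_{j\notin I}\beta_{i\wedge j}\,c_ic_j .
\]
Let $Z$ be the polytope of all $z\in{\bf R}^n$ such that
\[
\sum_{i\in S}c_iz_i=0,\qquad \sum_{i\in I}c_iz_i\le W(I)\quad(I\subset S).
\]

\begin{lemma}\label{lem:facet}
(i) Every $z\in Z$ has $|z_i|\le\kappa$ for all $i$, and $W(S\setminus\{n\})=\kappa c_n$.

(ii) If $z\in Z$ and $\sum_{i\in I}c_iz_i=W(I)$, then $z_i-z_j\ge1$ for all $i\in I$ and $j\notin I$.
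\end{lemma}

Appendix A-2 contains the proof. A \emph{transfer} of amount $a>0$ from $i$ to $j$ lowers $z_i$ by $a/c_i$ and raises $z_j$ by $a/c_j$. It is \emph{admissible} if $z_j-z_i<1$ afterwards. This inequality then holds along the whole segment, so every part of an admissible transfer is admissible.

\begin{lemma}\label{lem:reach}
(i) Every sequence of admissible transfers from $z=0$ stays in $Z$.

(ii) For every $I\subset S$ and $\theta\in(0,1)$, some finite sequence of admissible transfers from $0$ ends with $\sum_{i\in I}c_iz_i=\theta W(I)$.
\end{lemma}

Appendix A-3 contains the proof. To return to the dynamics, we use a scale $\lambda>0$ and the output
\[
\Psi_\lambda(z)=\bigl(c_i(1+\lambda z_i)\bigr)_{i\in S}.
\]
At this output,
\begin{equation}\label{eq:gap}
s_j-s_i=\frac{d\lambda\,(z_i-z_j)}{(1+\lambda z_i)(1+\lambda z_j)}.
\end{equation}
If $\lambda=R/d\to0$, then uniformly for bounded $z$,
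\begin{equation}\label{eq:lin}
s_i=d-Rz_i+O(\lambda).
\end{equation}

\section{Limits of output invariance}
\subsection{Invariance condition}
We first bound the subsidy needed for a given tolerance.

\begin{theorem}\label{th:main}
Let $0<\delta<1$.

(i) If $d\ge\kappa R(1+\delta)^2/\delta$, then $\Psi_{\delta/\kappa}(Z)$ is output-invariant for every system. It contains $y^*$, and its points satisfy $|y_i-y_i^*|\le\delta y_i^*$ for all $i$.

(ii) If $d<\kappa R(1-\delta)^2/\delta$, then there is a simple system for which every output-invariant set containing $y^*$ has a point with $y_n<(1-\delta)y_n^*$.
\end{theorem}
({\it Proof of Theorem 1})

(i) Put $\lambda=\delta/\kappa$. Lemma~\ref{lem:facet}(i) gives $|\lambda z_i|\le\delta$ on $Z$. The set $\Psi_\lambda(Z)$ is defined by $y(I)\le y^*(I)+\lambda W(I)$. Where one of these inequalities is tight, Lemma~\ref{lem:facet}(ii) and Eq.~\eqref{eq:gap} give $s_j-s_i\ge d\lambda/(1+\delta)^2\ge R$ for $i\in I$ and $j\notin I$. Thus Lemma~\ref{lem:test} applies.

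(ii) Choose $\delta'\in(\delta,1)$ with $d<\kappa R(1-\delta')^2/\delta'$, and put $\lambda=\delta'/\kappa$. Take the sequence of Lemma~\ref{lem:reach}(ii) for $I=S\setminus\{n\}$ and some $\theta>\delta/\delta'$. Its image under $\Psi_\lambda$ is a polygonal path in ${\rm int}(\Delta)$ from $y^*$ to an output with $y_n=(1-\theta\delta')c_n<(1-\delta)c_n$.

Each step has the form $y\mapsto y+a(e_j-e_i)$. By subdividing, we may assume $a<c_n$. Along the step, Lemma~\ref{lem:reach}(i) and Eq.~\eqref{eq:gap} give
\begin{equation}\label{eq:step}
s_i-s_j<\frac{d\lambda}{(1-\delta')^2}<R .
\end{equation}

We construct one system that can perform every step. Identify the agents with $[0,1)$, and divide this interval into intervals $B_j$ of lengths $c_j$. The agents in $B_j$ have favorite $j$. For each step, choose $\eta>0$ with $a+2\eta<c_j$, $a+\eta<y_i$, and $\eta<y_j$, and choose an interval $J\subset B_j$ of length $a+2\eta$. Divide the complement of $J$ into sets $U_1,\dots,U_n$, each a finite union of intervals. Their lengths are $y_i-a-\eta$ for $U_i$, $y_j-\eta$ for $U_j$, and $y_l$ for every other $U_l$. Now cut $[0,1)$ at the endpoints of all these intervals, for all steps, and let the pieces be the populations. The resulting system is simple.

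Fix a step. Let the populations in $U_l$ play $e_l$, and let those in $J$ play $(1-w)e_i+we_j$. Equation~\eqref{eq:rd} preserves this form of the state and reduces to
\[
\dot w=w(1-w)(R+s_j-s_i).
\]
By Eq.~\eqref{eq:step}, $w$ moves from $\eta/(a+2\eta)$ to $(a+\eta)/(a+2\eta)$ in finite time. Meanwhile the output moves from $y$ to $y+a(e_j-e_i)$. An output-invariant set that contains the start of a step therefore contains its end, and the claim follows by induction. \hfill$\Box$

The ratio of the two bounds tends to one as $\delta\to0$. In this limit we can treat every group of actions, and few populations are needed.

\begin{theorem}\label{th:exact}
For every system and every $I\subset S$,
\[
\limsup_{d\to\infty}\ \frac dR\,\max_{y\in Y_d}\bigl(y(I)-y^*(I)\bigr)\le W(I).
\]
There is a simple system with $2n$ populations, depending only on $y^*$ and $R$, for which the limit exists and equals $W(I)$ for every $I$.
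\end{theorem}
({\it Proof of Theorem 2})

For large $d$, let $\delta(d)\in(0,1)$ solve $d=\kappa R(1+\delta)^2/\delta$. Then
\begin{equation}\label{eq:delta}
\delta(d)=(\kappa+o(1))R/d,
\end{equation}
and Theorem~\ref{th:main}(i) gives the upper bound.

For the lower bound, put $\nu=c_n/3$. For each $j$, take two populations with favorite $j$: a large one of size $c_j-\nu$ and a small one of size $\nu$. Let $\lambda=R/d$. Call $z$ \emph{good} if there are vectors $z^\lambda\to z$, as $\lambda\to0$, with $\Psi_\lambda(z^\lambda)\in Y_d$. The vector $0$ is good. By Lemma~\ref{lem:reach}(ii), it suffices to show that an admissible transfer from $i$ to $j$ takes a good vector $z$ to a good vector.

Let $\xi$ be the state in which everyone plays the favorite, with two exceptions. The small population with favorite $i$ plays $j$, and a mass $\nu$ of the large population with favorite $j$ plays $i$. The output of $\xi$ is $y^*$, and only one population is mixed. Fix $K>\|z\|_\infty$. For small $\lambda$, the formula
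\[
x_l^k(0)=(1-\lambda K)\xi_l^k+\lambda c_l(K+z_l^\lambda)
\]
defines an interior state with output $\Psi_\lambda(z^\lambda)$. The output of its solution stays in $Y_d$.

Put $t=\lambda\tau/R$, and write this output as $\Psi_\lambda(u(\tau))$. While $u$ and $\tau$ stay in fixed bounded sets, the payoff differences are bounded by Eq.~\eqref{eq:lin}, so $x=\xi+O(\lambda)$. Equation~\eqref{eq:rd} then gives
\[
c_l\frac{{\rm d}u_l}{{\rm d}\tau}=b\,(1-u_j+u_i)(e_j-e_i)_l+O(\lambda),
\]
where $b=\nu(c_j-2\nu)/(c_j-\nu)>0$. Without the error term, this linear equation, started at $z$, completes the given admissible transfer at a finite value of $\tau$. By Gronwall's inequality, $u$ converges to that solution uniformly up to this value. Hence the endpoint is good. \hfill$\Box$

Taking $I=S\setminus\{n\}$ shows that $\kappa$ is the best constant in Eq.~\eqref{eq:M} as $d\to\infty$. It also shows that the largest value of $s_n$ on $Y_d$ is $d+(\kappa+o(1))R$. The factor $\kappa$ thus appears in the differences between payments, and a lump-sum tax does not remove it.

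The lower bounds also describe actual motions if agents may occasionally exchange populations while keeping their actions. Such an exchange can produce any state with the same output, and the constructions above use finitely many of them.

\subsection{Single trajectories}
We next allow no exchanges. Let $E(d)$ be the supremum of $1-y_i(t)/y_i^*$ over all systems, all solutions with $y(0)=y^*$, all $t\ge0$, and all $i$. Equation~\eqref{eq:M} would give $dE(d)/R<1$. The following lemma, proved in Appendix A-4, produces a single solution from a suitable path.

\begin{lemma}\label{lem:shadow}
Let $y^0=y^*$ and $y^r=y^{r-1}+a_r(e_{j_r}-e_{i_r})$ for $r=1,\dots,N$, where $a_r>0$ and $\sum_ra_r<c_n$. Suppose that for each $r$, the function $g_r=R+s_{j_r}-s_{i_r}$ is positive on the first $r$ segments of this path. Then there are simple systems with solutions whose outputs start at $y^*$ and come arbitrarily close to $y^N$.
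\end{lemma}

\begin{theorem}\label{th:traj}
(i) For the uniform target, $dE(d)/R\to(n-1)/2$ as $d\to\infty$.

(ii) Suppose that $T_{l+1}\le\epsilon c_l$ for all $l$, where $2n\epsilon<1$. Then the lower and upper limits of $dE(d)/R$ as $d\to\infty$ lie between
\[
\frac{1}{(1+\epsilon)^2}\binom n2\quad\text{and}\quad\frac{1}{1-2n\epsilon}\binom n2 .
\]
\end{theorem}
({\it Proof of Theorem 3})

Put $\lambda=R/d$. First, we prove the lower bounds. Arrange the actions on a path graph in the order $1,3,5,\dots,6,4,2$, with graph distance $D$. For $l<n$, the set $G_l=\{l,\dots,n\}$ is a subpath with ends $l$ and $l+1$.

Fix $\theta\in(0,1)$, and let $z^0=0$. For $l=1,\dots,n-1$, let $z^l$ agree with $z^{l-1}$ outside $G_l$, have the same $c$-weighted mean on $G_l$, and satisfy $z_i^l=z_l^l-\theta D(l,i)$ for $i\in G_l$. The mean of $z^l$ on $G_{l+1}$ is below its mean on $G_l$ by $\theta c_l\sum_{i>l}c_iD(l,i)/(T_lT_{l+1})$. Therefore
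\[
z_n^{n-1}=-\theta\chi,\qquad \chi=\sum_{l<i}\frac{c_lc_i}{T_lT_{l+1}}D(l,i).
\]

The change from $z^{l-1}$ to $z^l$ is a sum of transfers along edges of $G_l$. Each such edge $\{i,j\}$ has $|z_i-z_j|\le\theta$ at $z^0,\dots,z^l$, and hence on the segments joining them. Divide each transfer into the same large number of equal parts, and perform the parts belonging to each $l$ in cyclic order. The new path is as close to these segments as we wish. We obtain transfers $i_r\to j_r$ such that $z_{j_r}-z_{i_r}<1$ throughout the first $r$ transfers.

By Eq.~\eqref{eq:lin}, the image of this path under $\Psi_\lambda$ satisfies the hypotheses of Lemma~\ref{lem:shadow} for large $d$. Letting $\theta\to1$ gives $\liminf dE(d)/R\ge\chi$. For the uniform target, each $l$ contributes $1/2$ to $\chi$. In case (ii), the term $i=l+1$ is at least $(n-l)/(1+\epsilon)^2$. Both lower bounds follow.

Next, we prove the upper bounds. Theorem~\ref{th:main}(i) gives $E(d)\le\delta(d)$. Since $\kappa=(n-1)/2$ for the uniform target, Eq.~\eqref{eq:delta} settles (i).

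For (ii), write $y(t)=\Psi_\lambda(z(t))$. By Theorem~\ref{th:main}(i), $z(t)$ is bounded uniformly over the systems, the solutions, and large $d$. Let $\langle\cdot\rangle$ denote the average over an interval $[t_0,t_1]$. The standard integrated form of Eq.~\eqref{eq:rd} says that $x_i^k(t_1)$ is proportional to $x_i^k(t_0)\exp((t_1-t_0)\langle\pi_i^k\rangle)$. Thus $y(I)$ cannot be larger at $t_1$ than at $t_0$ if $\langle s_j\rangle-\langle s_i\rangle\ge R$ for all $i\in I$ and $j\notin I$. By Eq.~\eqref{eq:lin}, there is $b=1+O(\lambda)$ such that
\begin{multline}\label{eq:window}
\langle z_i\rangle-\langle z_j\rangle\ge b\ \text{ for all } i\in I,\ j\notin I\\
\Longrightarrow\ \sum_{i\in I}c_i\bigl(z_i(t_1)-z_i(t_0)\bigr)\le0 .
\end{multline}

Let $Q_l=\sup_t\max_{h\le l}|z_h(t)|$ and $Q=Q_n$. Since $\sum_ic_iz_i=0$, we have $Q_1\le\epsilon Q$. For $l\ge2$, put $C=Q_{l-1}+(n-l+1)b$. We claim that $Q_l\le C+2\epsilon Q$.

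Suppose that $z_l(t_1)>C+2\epsilon Q$, and let $t_0$ be the last earlier time with $z_l=C$. Then $\langle z_l\rangle\ge C$, while $\langle z_h\rangle\le Q_{l-1}$ for $h<l$. The other $n-l$ averages cut $[Q_{l-1},C]$ into at most $n-l+1$ pieces, and one piece has length at least $b$. The actions above this piece form a set $I$ with $l\in I\subset G_l$ that satisfies the hypothesis of Eq.~\eqref{eq:window}. However, the sum in its conclusion exceeds $2\epsilon Qc_l-2QT_{l+1}\ge0$, a contradiction. Negative values of $z_l$ are handled in the same way, since Eq.~\eqref{eq:window} also holds for $-z$ by taking complements.

Summing the claim over $l$ gives $Q\le b\binom n2+2n\epsilon Q$, which proves (ii). \hfill$\Box$

As $\epsilon\to0$ in (ii), the constant for trajectories tends to $\binom n2$, whereas $\kappa$ tends to $2^{n-1}-1$. No output-invariant set valid for all systems can certify the smaller constant when $n\ge4$.

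\subsection{Example}
Since $1/(n-l+1)\le c_l/T_l<1$ for $l<n$, we always have
\[
(n-1)/2\le\kappa<2^{n-1}-1 .
\]
Also $\kappa<1/y_n^*$, because $1+c_l/T_l\le T_l/T_{l+1}$. Exponential growth therefore requires an exponentially small target share.

Consider $y^*=(1/2,1/4,\dots,2^{1-n},2^{1-n})$, for which $\kappa=(3/2)^{n-1}-1$. Let $n=10$ and $\delta=0.1$. For one population, $d=9R$ makes the set $\{y\mid y_i\ge0.9y_i^*\text{ for all }i\}$ invariant. For arbitrary systems, Theorem~\ref{th:main} shows that an output-invariant subset containing $y^*$ can fail to exist when $d\le303R$, and always exists when $d\ge454R$.

This cost comes from the unequal slopes of the functions $dy_i^*/y_i$. For comparison, consider the rule
\begin{equation}\label{eq:new}
s_i=d+K(y_i^*-y_i)-K\sum_jy_j(y_j^*-y_j),
\end{equation}
which also spends $d$ per agent.

\begin{proposition}\label{prop:new}
(i) Under Eq.~\eqref{eq:new} with $K>(n-1)R/(2c_n)$, some set containing $y^*$ is output-invariant for all systems and satisfies $|y_i-y_i^*|\le(n-1)R/(2K)$ and $|s_i-s_j|\le(n-1)R$ for all $i,j$.

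(ii) There are a system and a boundary state with output $y^*$ from which every measurable, locally bounded subsidy $s(t)$ with $\sup_{t,i,j}|s_i-s_j|<(n-1)R$ gives $\liminf_{t\to\infty}\|y-y^*\|_1\ge c_n$.
\end{proposition}

The proof is in Appendix A-5. With $d=(n-1)R$, the payments in (i) are nonnegative on the invariant set, and a large $K$ meets any tolerance. By (ii), no rule that ignores the populations meets all tolerances with a smaller spread of payments.

\section{Conclusion}
For interior targets, we determined how far the invariance statements of \cite{mku} can be recovered. As the subsidy grows, the best constant is the product in Eq.~\eqref{eq:kappa}, which can be exponential in the number of actions. The following problems remain open:
\begin{itemize}
\item to determine $E(d)$ for targets between the two cases of Theorem~\ref{th:traj}, and in particular whether $dE(d)/R$ can be exponential in $n$; and
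\item to extend the exact constants to targets on the boundary of $\Delta$.
\end{itemize}

\section*{Appendix A-1 : Proofs of Lemma 1 and Proposition 1}
By Nagumo's theorem \cite{blanchini}, a compact polyhedron is forward invariant under a locally Lipschitz vector field if, at each of its points, the field satisfies the linearized active constraints. The states with output in $Y$ form such a polyhedron, and Eq.~\eqref{eq:rd} respects the constraints of $\Delta^m$. Moreover,
\[
\dot y(I)=\sum_kv^k\sum_{i\in I}\sum_{j\notin I}x_i^kx_j^k(\pi_i^k-\pi_j^k).
\]
Where $y(I)=H(I)$, each payoff difference in this sum is at most $R+s_i-s_j\le0$. This proves Lemma~\ref{lem:test}.

For Proposition~\ref{prop:all}, we use a Lorenz curve \cite{moa}. Let $0=b_0<\dots<b_N=1$ be the distinct values of $y^*(I)$, so that $N\le2^n-1$. Fix $R'\ge R$. Let $\psi$ be the continuous concave function with $\psi(0)=0$ and slope $d/(p+(r-1)R')$ on $[b_{r-1},b_r]$. By continuity, some $p\in(0,d]$ gives $\psi(1)=1$. Define $Y$ by $H(I)=\psi(y^*(I))$.

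Concavity gives $y^*\in Y$. On $Y$,
\[
y_i\ge1-\psi(1-c_i)\ge\frac{dc_i}{d+(2^n-2)R'} .
\]
Suppose that $y(I)=H(I)$ and $y^*(I)=b_r$. For $i\in I$, we have $y_i\ge\psi(b_r)-\psi(b_r-c_i)$, so $s_i\le p+(r-1)R'$. For $j\notin I$, we have $y_j\le\psi(b_r+c_j)-\psi(b_r)$, so $s_j\ge p+rR'$. Lemma~\ref{lem:test} shows that $Y$ is output-invariant, and $R'=R$ gives the second assertion.

Finally, $\psi(b_1)\ge1-d/R'$. Thus $Y$ contains every output with $\min_iy_i\ge d/R'$, and a large $R'$ gives the first assertion. \hfill$\Box$

\section*{Appendix A-2 : Proof of Lemma 2}
For $l<n$, the definitions and $c_l\ge c_{l+1}$ give
\[
\frac{c_{l+1}}{c_l}\le\frac{\beta_l}{\beta_{l+1}}=\frac{T_{l+1}+c_{l+1}}{T_{l+1}+c_l}\le1 .
\]
Hence $\beta_l$ is nondecreasing in $l$, and $\alpha_l\ge\alpha_n=1/2$.

(i) We have
\[
\frac{W(\{i\})}{c_i}=\sum_{l<i}\alpha_l+\beta_iT_{i+1}=\mu_1-2\alpha_i\le\kappa,
\]
with equality for $i=n$. Since $W(S\setminus\{i\})=W(\{i\})$, the constraints for these two sets give $|z_i|\le\kappa$.

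(ii) Put $\sigma_l=-1$ for $l\in I$ and $\sigma_l=1$ otherwise. Comparing the equality for $I$ with the constraints for $I\setminus\{i\}$ and $I\cup\{j\}$, we get
\[
z_i\ge\sum_{l\ne i}\sigma_lc_l\beta_{i\wedge l},\qquad
z_j\le\sum_{l\ne j}\sigma_lc_l\beta_{j\wedge l}.
\]
Let $p=\min\{i,j\}$ and $q=\max\{i,j\}$. Then
\begin{align*}
z_i-z_j&\ge(c_p+c_q)\beta_p-\sum_{l\ne p,q}c_l(\beta_{q\wedge l}-\beta_{p\wedge l})\\
&=\beta_pT_p-\sum_{p<l<q}\alpha_l-\beta_qT_{q+1}\\
&=\mu_{p+1}-(\mu_{p+1}-\mu_q)-(\mu_{q+1}-\alpha_q)\\
&=2\alpha_q\ge1 .
\end{align*}
\hfill$\Box$

\section*{Appendix A-3 : Proof of Lemma 3}
(i) Suppose that a transfer from $i$ to $j$ leaves $Z$. At its last point in $Z$, the constraint for some $I$ with $j\in I$ and $i\notin I$ is tight. Lemma~\ref{lem:facet}(ii) gives $z_j-z_i\ge1$ there, so the transfer is not admissible.

(ii) Let $\bar z_l=\sum_{i\ge l}c_iz_i/T_l$ be the mean on $G_l=\{l,\dots,n\}$. We prove the following claim by downward induction on $l$.

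\emph{For every $z$, every $h<l$, and every $\gamma$ with $|\gamma|<\mu_l$, finitely many admissible transfers within $G_l\cup\{h\}$ lead to $\bar z_l-z_h=\gamma$.}

Replacing $z$ by $-z$ reverses the direction of transfers and preserves admissibility. We may therefore assume that $\bar z_l-z_h<\gamma$ initially. Since a transfer can be stopped early, it suffices to reach a value of at least $\gamma$. For $l=n$, one transfer does this.

For $l<n$, choose $b\in(0,\mu_{l+1})$ with $(1+c_l/T_l)b>\gamma$. The induction hypothesis provides two operations. The first sets $\bar z_{l+1}-z_h=b$ by transfers within $G_{l+1}\cup\{h\}$. The second sets $\bar z_{l+1}-z_l=-b$ by transfers within $G_l$.

Consider the three numbers $z_h+b$, $\bar z_{l+1}$, and $z_l-b$, with weights $c_h$, $T_{l+1}$, and $c_l$. The first operation replaces the first two by their weighted mean, and the second does the same for the last two. Alternate the operations. After the initial one, only one adjacent difference can be nonzero. Its absolute value is then multiplied alternately by $c_l/T_l<1$ and $c_h/(c_h+T_{l+1})<1$. Hence $\bar z_{l+1}-z_h\to b$ and $z_l-z_h\to2b$, so
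\[
\bar z_l-z_h\to(1+c_l/T_l)\,b>\gamma .
\]
This proves the claim.

Now start at $0$, and define $\sigma_l$ as in Appendix A-2. For $l=1,\dots,n-1$ in turn, use transfers within $G_l$ to set $\bar z_{l+1}-z_l=\theta\sigma_l\mu_{l+1}$. Later stages change neither $z_l$ nor $\bar z_{l+1}$. At the end,
\[
\bar z_{l+1}-\bar z_l=\theta\sigma_l\beta_lc_l,\qquad
z_l-\bar z_l=-\theta\sigma_l\beta_lT_{l+1}.
\]
Since $\bar z_1=0$, it follows that
\[
\sum_{i\in I}c_iz_i=\theta\sum_{l<i}\beta_lc_lc_i\,\sigma_l\bigl({\bf 1}_I(i)-{\bf 1}_I(l)\bigr).
\]
The factor $\sigma_l({\bf 1}_I(i)-{\bf 1}_I(l))$ is $1$ if $I$ separates $l$ from $i$, and is $0$ otherwise. The sum is therefore $\theta W(I)$. \hfill$\Box$

\section*{Appendix A-4 : Proof of Lemma 4}
Distances are in the maximum norm. Take $\eta>0$ small enough that $c'=c_n-\sum_ra_r-2\eta>0$ and that, for some $\gamma>0$, each $g_r$ is at least $\gamma$ within distance $2\eta$ of the first $r$ segments. Let $B$ bound every $|g_r|$ on the outputs with $\min_iy_i\ge c'$. Put $\phi(\omega)=1/(1+e^{-\omega})$, and choose $L>0$ with $\phi(-L)\le\eta$.

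Let $\zeta$ satisfy $\sum_l\zeta_l=0$ and $\|\zeta\|_\infty\le\eta$. Population $r$ has size $a_r$ and favorite $j_r$. A share $\phi(\omega_r)$ of it plays $j_r$, and the rest plays $i_r$. The remaining agents form populations with pure states, which put a total mass $c_l+\zeta_l-\sum_{r:i_r=l}a_r>0$ on action $l$. These agents never move. Since $\sum_ra_r<c_n$, we can subdivide them and assign their favorites so that the system is simple. Equation~\eqref{eq:rd} becomes
\[
\dot\omega_r=g_r(y),\quad y=y^*+\zeta+\sum_ra_r\phi(\omega_r)(e_{j_r}-e_{i_r}).
\]
If $\omega_q\ge L$ for all $q<r$ and $\omega_q\le-L$ for all $q>r$, then $y$ is within $2\eta$ of segment $r$. In that case $g_q\ge\gamma$ for all $q\ge r$.

Set $\tau_{N+1}=0$ and $\tau_r=\tau_{r+1}+2(L+B\tau_{r+1})/\gamma$. Solve the equation backward from $\omega_r=L+B\tau_{r+1}$, where the output is within $2\eta$ of $y^N$. Let $\tau$ denote backward time. Then $\omega_q\ge L$ for $\tau\le\tau_{q+1}$.

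We show by downward induction that $\omega_q\le-L$ for all $q\ge r$ at time $\tau_r$. On $[\tau_{r+1},\tau_r]$, we have $\omega_q\ge L$ for $q<r$. The inequalities $\omega_q\le-L$ for $q>r$ hold at the start. They persist, because these variables strictly decrease in $\tau$ as long as all the inequalities hold. Thus $\omega_r$ decreases at rate at least $\gamma$ on this interval. It starts at no more than $L+2B\tau_{r+1}$, so it ends at no more than $-L$.

At time $\tau_1$, the output is therefore $y^*+\zeta+\Phi(\zeta)$, where $\Phi$ is continuous, its entries sum to zero, and $\|\Phi\|_\infty\le\eta$. Brouwer's theorem gives $\zeta=-\Phi(\zeta)$. For this $\zeta$, the forward solution starts with output $y^*$ and comes within $2\eta$ of $y^N$. \hfill$\Box$

\section*{Appendix A-5 : Proof of Proposition 2}
(i) Let $Z'$ be the polytope $Z$ for the uniform weights $1/n$, whose constant $\kappa$ is $(n-1)/2$. Put $Y=y^*+(R/K)Z'$. By Lemma~\ref{lem:facet}(i), $Y\subset{\rm int}(\Delta)$. At $y=y^*+(R/K)z$, Eq.~\eqref{eq:new} gives $s_j-s_i=R(z_i-z_j)$. Lemmas~\ref{lem:test} and~\ref{lem:facet} now give all the assertions.

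(ii) For each $l<n$, take a population of size $c_n$ with favorite $l+1$, initially split equally between $l$ and $l+1$. Let the other agents form populations with pure states, chosen so that $y(0)=y^*$. With $\omega_l=\log(x^l_{l+1}/x^l_l)$,
\[
\sum_{l<n}\dot\omega_l=(n-1)R+s_n-s_1 .
\]
The right side is bounded below by a positive constant, so $\max_l\omega_l\to\infty$. For each $l$,
\[
\|y-y^*\|_1\ge2\sum_{i>l}(y_i-y_i^*)=c_n\bigl(2\phi(\omega_l)-1\bigr),
\]
and the assertion follows. \hfill$\Box$

\end{document}
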